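# TIGHT WIDTH BOUNDS FOR THE GRAPH EDIT HINGE LOSS ON RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph edit networks predict a sparse set of changes to a graph, and zero hinge loss guarantees that they output the intended changes. We show that this guarantee can require far wider embeddings than the changes themselves. Consider a random graph $G(n,p)$ with $3\le\Delta=pn\le n/2$, and the task of toggling a fixed perfect matching while preserving node identities. Embeddings of width two produce the exact edit script. However, with high probability, the least width that attains zero hinge loss is $\Theta(\Delta/\log\Delta)$, even for an unrestricted encoder. At asymptotically smaller widths, every output whose loss is at most that of doing nothing misses almost all edits. The proof rests on a theorem about arbitrary real matrices of rank $r$, which may be chosen after seeing the graph. Outside of $O(r\log\Delta/p)$ rows and columns, the squared mass of such a matrix is at most $O(1/p)$ times its squared mass on entries whose sign disagrees with the graph. Both orders are optimal. Over the reals, this extends the minrank bound for random graphs from exact zeros to approximately satisfied sign constraints.

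## 1 INTRODUCTION

Paassen et al. (2021) proposed graph edit networks (GENs) for time series prediction on graphs. A GEN maps node embeddings to edit scores and applies every edit whose score passes a threshold. One attraction of this design is that the change between two graphs is often much simpler than either graph. The supporting theory converts a node mapping into a teaching signal (their Theorem 2). It then shows that reproducing the signal of an optimal mapping gives a nearly optimal script (their Corollary 1), and that zero hinge loss implies reproduction (their Theorem 3).

This argument assumes that the embeddings are rich enough to attain zero loss. A natural improvement would be to prove that a small width suffices whenever the edits are simple. We show that this improvement is impossible, and we determine the necessary width up to a constant factor on random graphs.

The obstacle is the treatment of pairs that should stay as they are. At inference time, any score in $[-\frac12,\frac12]$ leaves a pair unchanged. The loss asks for more: a nonnegative score on each unchanged edge and a nonpositive score on each unchanged non-edge. A score of zero meets both demands, so they appear harmless. But a low-rank matrix that is large on a matching must have substantial mass elsewhere, and we prove that this mass cannot follow the signs of a random graph.

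We make three contributions. The first two hold with high probability for $G(n,p)$ with $3\le\Delta=pn\le n/2$.

a) We prove an inequality for all low-rank matrices, with no assumption on incoherence, entry size, or definiteness (Theorem 1).

b) For toggling a fixed perfect matching, we show that width $d\ge3$ can reduce the loss of doing nothing by $\Theta(\min\{n,d\log\Delta/p\})$, and by no more (Corollary 1). For $p=\frac12$, zero loss thus needs width $\Theta(n/\log n)$, whereas correct predictions need width two.

c) We show that adding slack to two terms of the loss allows zero edge loss at width $O(D^2\log n)$ on every graph, if at most $D$ pairs change at each node (Theorem 4).

## 2 BACKGROUND

**Minrank:** The closest earlier results concern matrices with nonzero diagonal that vanish on the edges of a random graph. Golovnev et al. (2018) determined the order of their least rank over fixed finite fields, and Alon et al. (2020) did so over every field. In our notation, the latter result gives rank $\Theta(\Delta/\log n)$ for $n^{0.01}\le\Delta\le n/2$. These proofs count matrices with sparse row and column bases, so they depend on entries being exactly zero. The hinge loss prescribes only signs, and a statement about positive loss must also allow violations. Theorem 1 covers both relaxations by a different method.

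**Sign Rank and Embedding Dimension:** Matching the signs of a random sign matrix strictly requires linear rank (Alon et al., 1985). This does not apply to the hinge loss, which accepts zeros. Rank bounds for perturbed identity matrices (Alon, 2009) tolerate errors, but they need control of the off-diagonal entries of both signs. In graph learning, Chanpuriya et al. (2020) construct exact low-rank representations of bounded-degree graphs, and Chen et al. (2026) separate inner product decoders from general bilinear ones. Our lower bounds use only the rank of the score matrix and apply to both kinds of decoder.

**Matrix Completion:** Srebro et al. (2010) prove fast uniform convergence rates for smooth losses, which Foygel & Srebro (2011) apply to matrices of bounded max-norm. Our Lemma 3 is an inequality of this type. Their general bound carries a cubed logarithm, whereas a tight result here requires a single factor $\log\Delta$. Kelner et al. (2023) complete a low-rank matrix on most rows and columns without assuming incoherence. Their matrix is fixed before the sample is drawn. Ours results from training and may depend on the graph arbitrarily.

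**Proof Techniques:** We use the log-determinant regularizer of Christiano (2014), the passage from mistake bounds to sample compression (Floyd & Warmuth, 1995), and the ghost sample of Vapnik & Chervonenkis (1971). Charging all scales to one strongly concave potential is related to the ellipsoid theorem (Talagrand, 2014). Our rescaling step is in the spirit of Forster (2002). We prove the versions that we need.

**Random Graphs:** Throughout, $p=p(n)$ satisfies $3\le\Delta:=pn\le n/2$. *With high probability* means with probability tending to one as $n\to\infty$, and all implicit constants are absolute. For constructions, we use the following consequence of Bollobás (1988) and Łuczak (1991). If $q=q(N)\le15/16$, then with high probability the chromatic number satisfies

$$\chi\big(G(N,q)\big)=O\Big(\frac{3+Nq}{\ln(3+Nq)}\Big).\tag{1}$$

We write $[x]_+=\max\{0,x\}$, $\|M\|_F$ for the Frobenius norm, and $\|M\|_*$ for the sum of singular values. Recall that $\|M\|_*^2\le\operatorname{rank}(M)\,\|M\|_F^2$.

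## 3 GRAPH EDIT NETWORKS OF BOUNDED WIDTH

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$, with no attributes to predict. We represent it by a symmetric set $E$ of ordered pairs and write $\bar E$ for the remaining pairs $(i,j)$ with $i\ne j$. We first recall the edge scores (Section 3.1) and the loss (Section 3.2), and then state our results (Section 3.3).

### 3.1 EDGE SCORES

A GEN of width $d\ge1$ receives embeddings $\phi_1,\dots,\phi_n\in\mathbb R^d$ and computes

$$\epsilon_{ij}=c\,\langle\phi_i,\phi_j\rangle+\langle w,\phi_i\rangle+\langle w',\phi_j\rangle+b.$$

This is a bilinear form in $(\phi_i,1)$ and $(\phi_j,1)$, so the score matrix has rank at most $d+1$. Among the pairs that pass its edge filter, the network inserts a non-edge if $\epsilon_{ij}>\frac12$ and deletes an edge if $\epsilon_{ij}<-\frac12$. We say that an edge edit is *triggered* if its score passes the relevant threshold.

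We allow arbitrary embeddings and weights. Our lower bounds therefore hold for every encoder, including encoders with pooling, random features, or node identifiers. Our upper bounds concern the output layer and assume an encoder that can supply the stated embeddings.

### 3.2 TRAINING

**Definition 1** (Edit Set). An *edit set* is a symmetric set $H$ of ordered pairs $(i,j)$ with $i\neq j$. It requests the insertion of $H\setminus E$ and the deletion of $H\cap E$. It has *degree at most $D$* if, for each $i$, it contains at most $D$ pairs $(i,j)$. We write $m=|H|$, so each undirected change counts twice. A *matching* is an edit set of degree at most one.

We use the node mapping that preserves identities. The teaching signal of Paassen et al. (2021) then has one step, and its edge filter selects the set $U$ of nodes that occur in $H$. The edge part of their hinge loss is

$$L=\sum_{H\setminus E}[1-\epsilon_{ij}]_+^2+\sum_{H\cap E}[1+\epsilon_{ij}]_+^2+\sum_{(U^2\cap E)\setminus H}[-\epsilon_{ij}]_+^2+\sum_{U^2\setminus(E\cup H)}[\epsilon_{ij}]_+^2.\tag{2}$$

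The *idle output* $\epsilon\equiv0$ has $L=m$.

The other parts of their loss are nonnegative. If $U$ contains all nodes, those parts vanish for constant node scores $0$ and constant filter scores $1$. In that case, minimizing the full loss is the same as minimizing $L$.

### 3.3 THEORY

We ask how much of $L$ a network of width $d$ can remove, and whether removing it leads to the requested edits. Both answers depend on the last two sums in Equation 2, which we now isolate.

**Definition 2** (Violation). For $M\in\mathbb R^{n\times n}$, an edit set $H$, and $A\in\{\bar E,E\}$, let

$$W_{A,H}(M)=\sum_{(i,j)\in A\setminus H}[M_{ij}]_+^2+\sum_{(i,j)\in E\setminus H}[-M_{ij}]_+^2.$$

For $A=\bar E$, this measures disagreement with the signs of $G$, as the hinge loss does. For $A=E$, it measures failure to vanish on the edges, as in the minrank problem.

**Theorem 1** (Violation controls mass). *There is an absolute constant $C_0$ such that $G\sim G(n,p)$ with $3\le\Delta\le n/2$ has the following property with high probability. For every $r\ge1$, every real matrix $M$ of rank at most $r$, every edit set $H$ of degree at most $D$, and both choices of $A$, there is a node set $S$ with*

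$$|S|\le C_0\,\frac{r\,(D+\ln\Delta)}{p}\qquad\text{and}\qquad\sum_{i,j\notin S}M_{ij}^2\le\frac{C_0}{p}\,W_{A,H}(M).$$

The sum includes the diagonal, and $D=0$ is allowed. Appendix A.1 contains the proof, and Section 4 shows that both orders are optimal for $D=0$. The quantifiers matter for our application, since both $M$ and $H$ may be chosen after the graph is drawn.

**Theorem 2** (Width to loss). *There is an absolute constant $C$ such that the following holds for every graph with the property in Theorem 1. Let $H$ be an edit set of degree at most $D$, where $D\ge1$. Consider any GEN of width $d$, let $k$ be the number of requested edits that it triggers, and put*

$$\kappa=\frac{d\,D\,(D+\ln\Delta)}{p}.$$

*Then: 1) $L\ge m-C\kappa$; 2) if $L\le m$, then $k\le C\kappa$; 3) if $k\ge C\kappa$, then $L\ge p\,k^2/(C\,d\,D^2)$.*

The proof is in Appendix A.2. The second statement applies to every output that is at least as good as the idle one, so a better optimizer cannot avoid it.

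We next give constructions. They show that the edits themselves are easy to express, and that the first statement has the right order for a fixed perfect matching.

**Theorem 3** (Coloring to embedding). *Let $G$ be any simple graph and $H$ any nonempty matching. 1) Some GEN of width two outputs exactly the edits in $H$. 2) Suppose that the matched pairs are partitioned into $\chi$ groups, and that no edge of $G$ joins two different pairs of one group. Then for every $d$, some GEN of width $d$ attains $L\le m\,[1-\lfloor d/3\rfloor/\chi]_+$.*

The proof is in Appendix A.3. Together, the two theorems determine the benefit of width.

**Corollary 1** (Optimal width). *Let $n$ be even, let $H$ toggle the pairs $\{1,2\},\{3,4\},\dots,\{n-1,n\}$, and let $G\sim G(n,p)$ with $3\le\Delta\le n/2$. Let $L_d$ be the infimum of the hinge loss at width $d$. With high probability, simultaneously for all $d\ge3$,*

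$$n-L_d=\Theta\Big(\min\Big\{n,\ \frac{d\ln\Delta}{p}\Big\}\Big),$$

*and the least width that attains zero loss is $\Theta(\Delta/\ln\Delta)$. If $d=o(\Delta/\ln\Delta)$, then every output with loss at most $n$ triggers only $o(n)$ of the $n$ requested edits.*

One could try to save width by spreading the edits over a longer teaching signal. The number of steps must then grow in proportion.

**Corollary 2** (Steps versus width). *Let $G$ have the property in Theorem 1. Consider $J$ steps consisting only of edge edits. Supervise each step by Equation 2 for its current graph, with $U^2$ replaced by any rectangle $U^+\times U^-$ that contains the edits of that step. Suppose that the pairs edited at least once form an edit set of size $m$ and degree at most $D$, where $D\ge1$. If every step has zero edge loss at width $d$, then $J\ge m/(C\kappa)$.*

Both corollaries are proved in Appendix A.4.

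## 4 EXAMPLES

All statements in this section hold with high probability.

**Dense Graphs:** Take $p=\frac12$ in Corollary 1. Zero loss needs width $\Theta(n/\log n)$, and until that point the attainable reduction in loss is $\Theta(\log n)$ per dimension. By the third statement of Theorem 2, every correct network of constant width has loss $\Omega(n^2)$. The idle output has loss $n$.

**Independent Sets:** Color $G$ with $O(\Delta/\ln\Delta)$ colors, using Equation 1. Let $M=-\sum_I\mathbf 1_I\mathbf 1_I^T$, where $I$ runs over the $r$ largest color classes, or all classes if there are fewer. Then $M$ has rank at most $r$ and $W_{A,\emptyset}(M)=0$. The set $S$ must contain every node of these classes, so $|S|=\Omega(\min\{n,r\ln\Delta/p\})$. Hence the first bound in Theorem 1 is optimal for $D=0$.

**Constant Scores:** Let all entries of $M$ equal $-1$. Then $W_{A,\emptyset}(M)=|E|\le2pn^2$, while removing at most half of the nodes leaves mass at least $n^2/4$. Hence the factor $1/p$ is necessary whenever $|S|\le n/2$.

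**Approximate Minrank:** Let $M$ have unit diagonal and rank $r\le\Delta/(2C_0\ln\Delta)$. Apply Theorem 1 with $A=E$ and $H=\emptyset$. The submatrix outside $S$ has trace at least $n/2$, and thus squared mass at least $n^2/(4r)$. Therefore

$$\sum_{(i,j)\in E}M_{ij}^2\ge\frac{p\,n^2}{4C_0\,r}.$$

A minrank lower bound asserts that this sum is nonzero. The estimate above gives its correct order, as a block-diagonal matrix with $r$ all-ones blocks of nearly equal size shows.

## 5 CONCLUSION

We determined, up to constant factors, the width that the GEN hinge loss requires for toggling a fixed perfect matching in a random graph. The answer has the order of the chromatic number of the input graph, although two dimensions suffice to express the edits. Sparsity of the edits alone therefore cannot justify the zero-loss assumption at small width. Appendix B gives a modified loss for which logarithmic width suffices on every edit set of bounded degree.

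Our results are asymptotic, and the constants in the proofs are large. They do not conflict with the experiments of Paassen et al. (2021) on small graphs. We have not determined the leading constant in Corollary 1, and we make no claim about their cross-entropy loss.

## A PROOFS

### A.1 PROOF OF THEOREM 1

The argument has four steps. Lemma 1 gives short descriptions of a Gram matrix at all accuracies, with one budget shared between them. Lemma 2 uses these descriptions to compare a set of entries with a random half of it, and Lemma 3 transfers the comparison to $G(n,p)$. Lemma 4 rescales an arbitrary matrix so that the comparison applies.

Write $\ell=\ln\Delta\ge1$.

**Definition 3.** Let $\mathcal M_\tau$ be the set of $n\times n$ matrices $M_{ij}=\langle x_i,y_j\rangle$, where all vectors $x_i,y_j$ have norm at most one and $\sum_i\|x_i\|^2+\sum_j\|y_j\|^2\le\tau$. Equivalently, $M$ is the upper right block of a matrix in

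$$\mathcal Z_\tau=\{Z\in\mathbb R^{2n\times2n}: Z\succeq0,\ Z_{uu}\le1\text{ for all }u,\ \operatorname{tr}Z\le\tau\}.$$

For a pair $e=(i,j)$, we write $Z_e=Z_{i,n+j}$, so that $Z_e=M_e$.

The class $\mathcal M_\tau$ is closed under negation and transposition, and its matrices have entries in $[-1,1]$.

For the next two lemmas, fix an integer $\tau\ge1/p=n/\Delta$ and a set $F$ of at most $2\Delta n$ pairs. Put $T=\lceil\log_2\Delta\rceil$ and $\theta_t=2^{-t}$ for $0\le t\le T$.

A *constraint* is an inequality $X_e\ge a$ or $X_e\le a$, where $e\in F$ and $a\in[-1,1]$ is a multiple of $\theta_T/2$. There are $4\cdot2^T+1\le9\Delta$ choices of $a$, so the number $N$ of constraints satisfies

$$N\le36\Delta^2n\le36\Delta^3\tau.\tag{3}$$

Let $f(X)=\ln\det(I+X)$. For a set $R$ of constraints that is satisfiable in $\mathcal Z_\tau$, let $X(R)$ maximize $f$ over the matrices in $\mathcal Z_\tau$ that satisfy $R$. The maximizer exists by compactness and is unique by strict concavity.

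**Lemma 1.** *For every $Z\in\mathcal Z_\tau$, there are sets $R_0\subseteq\dots\subseteq R_T$ of constraints, all satisfied by $Z$, such that $|X(R_t)_e-Z_e|\le\theta_t$ for all $t$ and all $e\in F$, and*

$$\sum_{t=0}^T\theta_t^2\,|R_t|\le43\,\tau.$$

*Proof.* We first bound the curvature of $f$. Let $X,X'\in\mathcal Z_\tau$, put $Y=X'-X$, and let $B=I+X+sY$ for $s\in[0,1]$. With $K=B^{-1/2}YB^{-1/2}$, we have

$$\frac{d^2}{ds^2}f(X+sY)=-\|K\|_F^2.$$

Since $Y=B^{1/2}KB^{1/2}$, every entry satisfies $|Y_{uv}|\le\sqrt{B_{uu}B_{vv}}\,\|K\|_F\le2\|K\|_F$. The second derivative is therefore at most $-Y_e^2/4$ for every pair $e$.

If $X$ maximizes $f$ on a convex set that contains $X'$, then the first derivative at $s=0$ is nonpositive. Taylor's theorem gives

$$f(X')\le f(X)-\tfrac18(X'_e-X_e)^2.\tag{4}$$

Now start with $R=\emptyset$ and process $t=0,\dots,T$ in order. While some $e\in F$ has $|X(R)_e-Z_e|>\theta_t$, add one constraint as follows. If $Z_e>X(R)_e$, round $Z_e$ down to a multiple $a$ of $\theta_T/2$ and add $X_e\ge a$. Otherwise, round up and add $X_e\le a$. Once no such $e$ remains, set $R_t=R$.

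Each added constraint holds for $Z$, and it forces entry $e$ of the maximizer to move by at least $\theta_t/2$. By Equation 4, the maximum of $f$ drops by at least $\theta_t^2/32$.

On $\mathcal Z_\tau$ we have $0\le f(X)\le\operatorname{tr}X\le\tau$. Hence the process terminates, and the numbers $n_t$ of constraints added at stage $t$ satisfy $\sum_tn_t\theta_t^2\le32\tau$. Finally,

$$\sum_t\theta_t^2|R_t|=\sum_sn_s\sum_{t\ge s}\theta_t^2\le\tfrac43\sum_sn_s\theta_s^2\le43\,\tau.\qquad\square$$

The bound is on the sum over all scales. Treating each scale separately would lose a second logarithm in the next lemma.

**Lemma 2.** *Let $F'$ be a uniformly random subset of $F$, and let $C_1=34000$. With probability at least $1-\Delta^{-5\tau}$, every $M\in\mathcal M_\tau$ satisfies*

$$\sum_{e\in F}[M_e]_+^2\le C_1\Big(\sum_{e\in F'}[M_e]_+^2+\tau\ell\Big).\tag{5}$$

*Proof.* For a fixed set $P\subseteq F$,

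$$\mathbb E\exp(-|P\cap F'|)=\Big(\frac{1+\exp(-1)}2\Big)^{|P|}\le\exp(-|P|/3).$$

By Markov's inequality, the event $|P|>3|P\cap F'|+3x$ has probability at most $\exp(-x)$.

For each satisfiable $R$ and each $t$, apply this bound with $x=7(|R|+\tau)\ell$ to the set

$$P(R,t)=\{e\in F:X(R)_e>2\theta_t\}.$$

These sets do not depend on $F'$. By Equation 3, the total failure probability is at most

$$(T+1)\,\Delta^{-7\tau}(1+\Delta^{-7})^N\le(T+1)\,\Delta^{-7\tau}\exp(36\tau/\Delta^4)\le\Delta^{-5\tau},$$

where we used $\Delta\ge3$, $T+1\le\Delta$, and $\tau\ge1$.

Suppose that no failure occurs. Given $M\in\mathcal M_\tau$, choose $Z\in\mathcal Z_\tau$ with upper right block $M$ and take the sets $R_t$ from Lemma 1. Every $e\in F$ with $M_e>3\theta_t$ lies in $P(R_t,t)$, and every $e\in P(R_t,t)$ has $M_e>\theta_t$. Thus

$$|\{e\in F:M_e>3\theta_t\}|\le3\,|\{e\in F':M_e>\theta_t\}|+21(|R_t|+\tau)\ell.\tag{6}$$

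Every $x\in[0,1]$ satisfies

$$x^2\le9\theta_T^2+36\sum_{t:\,x>3\theta_t}\theta_t^2\qquad\text{and}\qquad\sum_{t:\,x>\theta_t}\theta_t^2\le\tfrac43x^2.$$

For the first inequality, either $x\le3\theta_T$, or the least $t$ with $x>3\theta_t$ has $x\le6\theta_t$. The second is a geometric series.

Multiply Equation 6 by $36\theta_t^2$ and sum over $t$. With Lemma 1, this gives

$$\sum_{e\in F}[M_e]_+^2\le9\theta_T^2|F|+144\sum_{e\in F'}[M_e]_+^2+756\big(43+\tfrac43\big)\tau\ell.$$

Since $9\theta_T^2|F|\le18n/\Delta\le18\tau$, Equation 5 follows. $\square$

**Lemma 3.** *Let $C_2=4C_1$. With high probability, for all integers $\tau\ge1/p$, all $M\in\mathcal M_\tau$, and both $A\in\{\bar E,E\}$,*

$$p\sum_{i\ne j}[M_{ij}]_+^2\le C_2\Big(\sum_{(i,j)\in A}[M_{ij}]_+^2+\tau\ell\Big).$$

*Proof.* Call $G$ *bad* if some choice of $\tau$, $M$, and $A$ satisfies

$$p\sum_{i<j}[M_{ij}]_+^2>2C_1\Big(\sum_{(i,j)\in A,\ i<j}[M_{ij}]_+^2+\tau\ell\Big).\tag{7}$$

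If $G$ is not bad, adding the reverse inequalities for $M$ and $M^T$ proves the claim. It remains to show that $G$ is bad with probability $o(1)$.

Let $G'$ be an independent copy of $G$, and let $F$ be the set of pairs $i<j$ on which the two graphs differ. Let $\mathcal B$ be the event that Equation 5 fails with $F'=F\cap A$ for some $\tau$, $M$, and $A$.

The size of $F$ is binomial with mean at most $\Delta n$, so it exceeds $2\Delta n$ with probability at most $\exp(-\Delta n/3)$. Conditionally on $F$, each of $F\cap E$ and $F\cap\bar E$ is a uniformly random subset of $F$. Lemma 2 therefore gives

$$\Pr[\mathcal B]\le\exp(-\Delta n/3)+2\sum_{\tau\ge1/p}\Delta^{-5\tau}=o(1).$$

Here we used $\Delta^{1/p}=\exp(n\ln\Delta/\Delta)\ge(n/2)^2$, which holds because $\ln x/x$ decreases for $x\ge3$.

Now fix a bad $G$ and a witness for Equation 7. Over the choice of $G'$, the pairs enter $F$ independently, each with probability $p$ or $1-p\ge p$. Hence

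$$V=\sum_{e\in F}[M_e]_+^2$$

is a sum of independent variables in $[0,1]$. Its mean $\mu$ is at least the left side of Equation 7, so $\mu\ge8$, and its variance is at most $\mu$.

By Chebyshev's inequality, $V\ge\mu/2$ with probability at least $\frac12$. In that case, Equation 7 shows that $\mathcal B$ occurs. Thus $\Pr[G\text{ is bad}]\le2\Pr[\mathcal B]=o(1)$. $\square$

**Lemma 4.** *For every real $n\times n$ matrix $M$, there are $a,b\in(0,1]^n$ with the following properties. Put $M'_{ij}=a_iM_{ij}b_j$ and $\nu=\|M'\|_*$. Then $M'_{ij}=\langle x_i,y_j\rangle$ for vectors of norm at most one with $\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\nu$. Moreover, each of $a$ and $b$ has at most $\nu$ entries below one.*

*Proof.* Choose $a,b\in(0,1]^n$ to minimize

$$\|M'\|_*-\sum_i\ln a_i-\sum_j\ln b_j.$$

A minimizer exists because the objective is continuous and diverges when a weight tends to zero.

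Take a singular value decomposition $M'=P\Sigma Q^T$, and let $x_i$ and $y_j$ be the rows of $P\Sigma^{1/2}$ and $Q\Sigma^{1/2}$. Then $M'_{ij}=\langle x_i,y_j\rangle$, and both sums of squared norms equal $\nu$.

Replace $a_i$ by $sa_i$, where $0<s\le1/a_i$. This multiplies $x_i$ by $s$ in the factorization. Since $\|XY^T\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$ for all $X$ and $Y$, the objective changes by at most

$$g(s)=\tfrac12(s^2-1)\|x_i\|^2-\ln s.$$

By minimality, $g(s)\ge0=g(1)$ for all admissible $s$. Values $s<1$ give $g'(1)=\|x_i\|^2-1\le0$. If $a_i<1$, then some values $s>1$ are admissible too, and so $\|x_i\|=1$. This can happen for at most $\nu$ indices. The same argument applies to $b$. $\square$

*Proof of Theorem 1.* Suppose that $G$ has the property in Lemma 3. Fix $M$, $H$, $A$, and some $\delta>0$. Put

$$W=W_{A,H}(M),\qquad\lambda=D+\ell,\qquad h=\frac{r\lambda}{p},\qquad\gamma=\sqrt{\frac{W+\delta}{\lambda h}}.$$

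Apply Lemma 4 to $M/\gamma$ to obtain $a$, $b$, $M'$, and $\nu$. Let $S$ contain every $i$ with $a_i<1$ or $b_i<1$. Then $|S|\le2\nu$, and $M_{ij}=\gamma M'_{ij}$ for $i,j\notin S$.

The weights preserve signs and do not increase absolute values, so $W_{A,H}(M')\le W/\gamma^2\le\lambda h$. Since $(M'_{ij})^2\le\|x_i\|^2$, the squared mass of $M'$ is at most $D\nu$ on $H$ and at most $\nu$ on the diagonal.

Let $\tau=\lceil2\nu+1/p\rceil$. Then $M'\in\mathcal M_\tau$, and $\tau\le2(\nu+h)$ because $h\ge1/p\ge1$. Apply Lemma 3 to $M'$ with the set $A$ and to $-M'$ with the set $E$. Adding both inequalities and the diagonal gives

$$p\,\|M'\|_F^2\le p\nu+C_2\big(\lambda h+D\nu+2\tau\ell\big)\le C_3\,\lambda\,(\nu+h),\tag{8}$$

where $C_3=5C_2+1$.

The matrix $M'$ has rank at most $r$, so

$$\nu^2\le r\,\|M'\|_F^2\le C_3\,h\,(\nu+h).$$

It follows that $\nu\le(C_3+1)h$, and hence $|S|\le2(C_3+1)h$. Substituting into Equation 8,

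$$\sum_{i,j\notin S}M_{ij}^2\le\gamma^2\|M'\|_F^2\le\frac{C_3(C_3+2)}{p}\,(W+\delta).$$

There are only finitely many sets $S$, so one of them works for arbitrarily small $\delta$. This proves the theorem with $C_0=C_3(C_3+2)$. $\square$

### A.2 PROOF OF THEOREM 2

Let $M$ equal the score matrix on $U^2$ and zero elsewhere. Its rank is at most $d+1\le2d$. Put $W=W_{\bar E,H}(M)$, and note that the last two sums in Equation 2 add up to at least $W$.

Take $S$ from Theorem 1 with $r=2d$, and let $H'$ contain the pairs of $H$ with no endpoint in $S$. Then

$$|H\setminus H'|\le2D|S|\le4C_0\kappa.$$

Let $B=\sum_{e\in H'}|M_e|$, and let $\tilde M$ be the submatrix of $M$ outside $S$. The matrix that carries the signs of $M$ on $H'$ and is zero elsewhere has absolute row and column sums at most $D$. Its operator norm is thus at most $D$, and so $B\le D\|\tilde M\|_*$. By Theorem 1,

$$B^2\le2dD^2\|\tilde M\|_F^2\le\frac{2C_0\,dD^2}{p}\,W\le2C_0\kappa W.\tag{9}$$

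The inequality of arithmetic and geometric means then gives $2B\le W/2+4C_0\kappa$.

Each pair $e\in H'$ contributes at least $1-2|M_e|$ to the first two sums in Equation 2. Hence

$$L\ge W+|H'|-2B\ge m+\tfrac12W-8C_0\kappa,\tag{10}$$

which proves the first statement.

A triggered edit has $|M_e|>\frac12$, so

$$k\le4C_0\kappa+2B.\tag{11}$$

If $L\le m$, Equation 10 gives $W\le16C_0\kappa$. Then $k\le8C_0\kappa+W/2\le16C_0\kappa$, which proves the second statement.

If $k\ge8C_0\kappa$, Equation 11 gives $B\ge k/4$. Equation 9 then yields $L\ge W\ge pk^2/(32C_0dD^2)$. All three statements therefore hold with $C=32C_0$. $\square$

### A.3 PROOF OF THEOREM 3

Number the unordered matched pairs $s=1,\dots,m/2$. Put $\alpha=\pi/(m/2+1)$ and $\rho=\cos\alpha\in[0,1)$.

Give one endpoint $i$ of pair $s$ the vector $z_i=(\cos s\alpha,\sin s\alpha)$. Give the other endpoint $-z_i$ if the pair is to be inserted, and $z_i$ if it is to be deleted. Unmatched nodes receive the zero vector. Distinct nodes that are not matched to each other then satisfy $|\langle z_i,z_j\rangle|\le\rho$.

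For the first statement, take $\phi_i=z_i$ and $\epsilon_{ij}=-\langle\phi_i,\phi_j\rangle/(1+\rho)$, with node scores $0$ and filter scores $1$. Requested edits receive the correct sign and absolute value $1/(1+\rho)>\frac12$. All other off-diagonal scores have absolute value at most $\rho/(1+\rho)<\frac12$. Diagonal scores are nonpositive and $G$ has no loops, so they cause no edit.

For the second statement, select the $\lfloor d/3\rfloor$ largest groups, or all groups if there are fewer. Reserve three coordinates for each selected group. A node $i$ in such a group receives $(z_i,\sqrt\rho)/\sqrt{1-\rho}$ in these coordinates and zero elsewhere. All remaining nodes receive the zero vector.

Let $\epsilon_{ij}=-\langle\phi_i,\phi_j\rangle$. Within a selected group,

$$\epsilon_{ij}=-\frac{\langle z_i,z_j\rangle+\rho}{1-\rho}.$$

This equals $1$ on insertions and is at most $-1$ on deletions. Every other pair within the group, including each diagonal pair, is a non-edge and has a nonpositive score. All pairs that do not lie within one selected group have score zero.

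Thus $L$ equals the number of requested edits outside the selected groups, which is at most $m[1-\lfloor d/3\rfloor/\chi]_+$. $\square$

### A.4 PROOFS OF COROLLARIES 1 AND 2

In Corollary 1, we have $m=n$ and $D=1$, so $\kappa\le2d\ln\Delta/p$. Theorem 2 gives $n-L_d\le2Cd\ln\Delta/p$, and trivially $n-L_d\le n$. In particular, zero loss requires $d\ge\Delta/(2C\ln\Delta)$. If $d=o(\Delta/\ln\Delta)$, then $\kappa=o(n)$, and the last claim follows from the second statement of Theorem 2.

For the other direction, form the graph whose nodes are the matched pairs, and join two pairs if $G$ has an edge between them. Since $H$ is fixed in advance, this graph is distributed as $G(n/2,q)$ with

$$q=1-(1-p)^4\le\min\{4p,\,15/16\}.$$

By Equation 1, it has a proper coloring with $\chi=O(\Delta/\ln\Delta)$ colors with high probability. Theorem 3 then gives zero loss at width $3\chi$. For $d\ge3$, it also gives

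$$n-L_d\ge n\min\Big\{1,\frac{d}{5\chi}\Big\}=\Omega\Big(\min\Big\{n,\frac{d\ln\Delta}{p}\Big\}\Big).\qquad\square$$

For Corollary 2, let $H$ be the set of pairs edited at least once. At every step, the current graph agrees with $G$ outside $H$.

Fix a step, and let $M$ equal its score matrix on $U^+\times U^-$ and zero elsewhere. Then $M$ has rank at most $2d$, and zero edge loss implies $W_{\bar E,H}(M)=0$. By Theorem 1, $M$ vanishes outside the rows and columns of a set $S$ with $2D|S|\le4C_0\kappa$.

Every edit of this step has $|M_e|\ge1$, so it has an endpoint in $S$. The step therefore edits at most $4C_0\kappa$ pairs. Summing over the steps gives $m\le4C_0\kappa J\le C\kappa J$. $\square$

## B A LOSS WITH SLACK

The node loss of Paassen et al. (2021) accepts any score in $[-\frac14,\frac14]$ for an unchanged node. We give unchanged pairs the same tolerance. Let $L'$ be obtained from Equation 2 by replacing the terms in its last two sums with $[-\epsilon_{ij}-\frac14]_+^2$ and $[\epsilon_{ij}-\frac14]_+^2$, respectively. If $L'=0$, every supervised edge decision is still correct, with a margin of at least $\frac14$.

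**Theorem 4.** *For every simple graph on $n\ge2$ nodes and every edit set of degree at most $D$, where $D\ge1$, some GEN of width $O(D^2\log n)$ attains $L'=0$.*

*Proof.* Introduce one coordinate for each unordered edited pair. Define a vector $x_i$ for each node by putting $\pm1$ in the coordinates of the pairs that contain $i$ and zero elsewhere. Give the two endpoints opposite signs for an insertion and equal signs for a deletion.

Then $\|x_i\|^2\le D$. For $i\ne j$, the product $\langle x_i,x_j\rangle$ equals $-1$ on insertions, $+1$ on deletions, and $0$ otherwise.

We use the inner product form of the lemma of Johnson & Lindenstrauss (1984). For any $n$ vectors $x_i$ and any $\eta\in(0,\frac12)$, there are vectors $\phi_i$ in dimension $O(\eta^{-2}\log n)$ such that, for all $i$ and $j$,

$$|\langle\phi_i,\phi_j\rangle-\langle x_i,x_j\rangle|\le\eta\,\|x_i\|\,\|x_j\|.$$

Take $\eta=1/(5D)$ and $\epsilon_{ij}=-\frac54\langle\phi_i,\phi_j\rangle$. Insertions receive scores at least $1$, and deletions receive scores at most $-1$. The other off-diagonal scores lie in $[-\frac14,\frac14]$, and the diagonal scores are nonpositive. Hence every term of $L'$ vanishes. $\square$
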